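\documentclass[onecolumn,pre,aps,amsmath,amssymb]{revtex4-1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{The quadratic free energy of the Hawkes decoder as a prediction error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clusters in a series of events may come from a changing environment or from the events themselves. Koyama and Shinomoto determined when an empirical Bayes decoder detects each cause by evaluating its free energy with the action truncated at quadratic order. We give a short proof of their formula for the same quadratic action. It covers stationary subcritical Hawkes processes with square-integrable kernels and a nonnegative ergodic background of finite variance. A Gaussian of one particular width keeps its shape throughout the path integral. As a result, the free energy is the mean squared error of one linear predictor, up to scale and an additive constant, and neither a classical orbit nor a functional determinant is needed. For exponential kernels and an exponentially correlated background, the formula takes two lines. From it we obtain the threshold of the Bayesian rate estimator, the threshold of the decoder with a correct kernel in the limit of a slow background, and the loss of self-excitation when the decoder's kernel becomes very short. All three statements are proved for global minimizers.
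\end{abstract}

\maketitle

\section{Introduction}

Earthquakes, infections and online comments arrive in clusters. A cluster may reflect an outside influence that has raised the rate for a while, or a cascade in which each event provokes others. A Hawkes process~\cite{Hawkes} with a varying background rate contains both mechanisms, and one may ask when a single long record allows them to be told apart.

Koyama and Shinomoto~\cite{KS} studied this question for their ``Hawkes decoder,'' which chooses the strength of self-excitation and the roughness of the background by marginal likelihood. Their main analytical result is a formula for the free energy in the quadratic approximation, from which they obtain their phase diagrams. To derive it, they split the true and fitted rates into several fluctuating parts, solve an Euler--Lagrange equation, average the resulting correlations one by one, and add a functional determinant found by the Gelfand--Yaglom method. For exponential kernels the outcome has more than twenty terms.

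In this paper we perform the same integral forward in time, as in Kalman filtering~\cite{KB,Schweppe}. The proof has two steps. Substituting a Gaussian of fixed width reduces the path integral exactly to a one-dimensional integral, for each record separately. Two second moments then give the long-time limit. The resulting expression is short enough for the limiting phase boundaries of Ref.~\cite{KS} to follow by global minimization. As in that work, the object of study is the quadratic action, and we make no claim about the error of the truncation.

\section{Methods}

\subsection{The process that generates the events}
\label{sec:process}

Given the entire background path $\nu^*$, events $t_i$ occur at the rate
\begin{equation}
\lambda^*(t)=\nu^*(t)+\alpha^*\sum_{t_i<t}\phi^*(t-t_i),\qquad 0\le\alpha^*<1 .
\label{eq:true}
\end{equation}
Throughout, an excitation kernel such as $\phi^*$ is a square-integrable probability density on $(0,\infty)$. The background is nonnegative, stationary and ergodic, with mean $\mu^*>0$ and continuous covariance ${\sigma^*}^2\rho(t)$, where $\rho(0)=1$. The counting measure $N$ is the stationary process given by the cluster construction~\cite{HO}. It has mean rate $\Lambda=\mu^*/(1-\alpha^*)$. It is ergodic, because Poisson sampling and independent clustering preserve ergodicity (Ref.~\cite{DVJ}, Sec.~12.3).

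We write $\star$ for convolution, $f_\omega=\int e^{-i\omega t}f(t)\,dt$ for the Fourier transform, and $\langle\,\cdot\,\rangle=\int_{-\infty}^{\infty}(\,\cdot\,)\,d\omega/2\pi$. The normalized record is
\begin{equation}
dy=(dN-\Lambda\,dt)/\sqrt\Lambda .
\end{equation}
Let $\Lambda^2+\Lambda c(t-s)$ be the density of pairs of distinct events, so that $dy$ has covariance $\delta+c$. Its spectrum is~\cite{Hawkes,BM}
\begin{equation}
P(\omega)=1+c_\omega=\frac{1+v\rho_\omega}{|1-\alpha^*\phi^*_\omega|^2},\qquad v=\frac{{\sigma^*}^2}{\Lambda}.
\label{eq:spectrum}
\end{equation}
The short proof is recalled in Appendix~\ref{app:average}. If $\rho$ is not integrable, $\rho_\omega\,d\omega/2\pi$ stands for its spectral measure.

\subsection{The Hawkes decoder and its quadratic action}
\label{sec:decoder}

The decoder fits the rate $\lambda(t)=\nu(t)+\alpha\sum_{t_i<t}\phi(t-t_i)$ on $(0,T]$, with the earlier events given. Here $0\le\alpha\le1$, and the kernel $\phi$ may differ from $\phi^*$. The prior weight of the background is $\exp(-\int\dot\nu^2dt/2\gamma^2)$. In other words, $\nu$ is $\gamma$ times a standard Brownian motion $B$, plus a starting value with a flat distribution. We put
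\begin{equation}
g=\frac{\gamma}{\sqrt\Lambda},\qquad
\nu=(1-\alpha)\Lambda+\sqrt\Lambda\,x,\qquad
h(t)=\alpha\int_{s<t}\phi(t-s)\,dy(s),
\end{equation}
so that $x=x_0+gB$ and $\lambda=\Lambda+\sqrt\Lambda\,(x+h)$.

Relative to the constant rate $\Lambda$, a rate $\Lambda+\sqrt\Lambda f$ has log-likelihood $\int\log(1+f/\sqrt\Lambda)\,dN-\sqrt\Lambda\int f\,dt$. The quadratic approximation expands the logarithm to second order and replaces $dN$ by $\Lambda\,dt$ in the second-order term. This gives
\begin{equation}
\ell[f]=\int_0^T f\,dy-\frac12\int_0^T f^2\,dt .
\end{equation}
With $f=x+h$ this is the approximation made in Appendix~B\,2 of Ref.~\cite{KS}, where terms that have mean zero and do not involve $x$ are dropped as well. The marginal likelihood and the free energy are therefore
\begin{equation}
Z_T=\int_{-\infty}^{\infty}dx_0\;\E_B\,e^{\ell[x_0+gB+h]},\qquad
F(\alpha,g)=-\lim_{T\to\infty}\frac1T\log Z_T ,
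\label{eq:Z}
\end{equation}
where $\E_B$ averages over $B$ with the record fixed.

We denote any global minimizer of $F$ on $[0,1]\times[0,\infty)$ by $(\hat\alpha,\hat g)$. The endogenous factor is detected if $\hat\alpha>0$, and the exogenous factor if $\hat g>0$. The four combinations are the ``Poisson,'' ``Endo,'' ``Exo'' and ``Exo+Endo'' regimes of Ref.~\cite{KS}.

\subsection{Evaluation of the free energy by filtering}

Consider the predictor that adds to $h$ an exponential moving average of what $h$ has left unexplained. Let $\chi(t)=ge^{-gt}$ for $t>0$ and $\chi(t)=0$ otherwise, and define
\begin{equation}
m(t)=\int_{s<t}\chi(t-s)\,[dy(s)-h(s)\,ds],\qquad
p(t)=h(t)+m(t)=\int_{s<t}K(t-s)\,dy(s).
\label{eq:predictor}
\end{equation}
The kernel $K=\alpha\phi+\chi-\alpha\phi\star\chi$ lies in $L^1\cap L^2$ and satisfies
\begin{equation}
1-K_\omega=\frac{i\omega}{i\omega+g}\,(1-\alpha\phi_\omega).
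\label{eq:K}
\end{equation}

\medskip\noindent\textbf{Theorem.} \emph{Under the assumptions of Secs.~\ref{sec:process} and \ref{sec:decoder}, for every $\alpha\in[0,1]$ and $g\ge0$, the limit in Eq.~(\ref{eq:Z}) exists in $L^1$ and equals}
\begin{align}
F(\alpha,g)&=\frac12\int K^2\,dt+\frac12\iint K(t)K(s)\,c(t-s)\,dt\,ds-\int Kc\,dt
\label{eq:Ftime}\\
&=\frac12\Big\langle\big(|1-K_\omega|^2-1\big)P+2\re K_\omega\Big\rangle .
\label{eq:F}
\end{align}

The proof is given in Appendices~\ref{app:integral} and \ref{app:average}. Multiplying out Eq.~(\ref{eq:F}) reproduces the general formula of Ref.~\cite{KS} term by term (Appendix~\ref{app:compare}). The right-hand side of Eq.~(\ref{eq:Ftime}) is the mean of $-\ell[p]/T$. Since $p$ depends only on the past, it equals $\frac12\E(p-p^*)^2-\frac12\E(p^*)^2$, where $p^*=(\lambda^*-\Lambda)/\sqrt\Lambda$. The decoder thus selects the parameters with which $\Lambda+\sqrt\Lambda\,p$ best predicts the true rate.

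\section{Results}

\subsubsection*{Exponential kernels and correlation}

All results in this section assume that $\phi^*$ and $\phi$ are exponential, with timescales $\tau_s^*$ and $\tau_s$, and that $\rho(t)=e^{-|t|/\tau_e^*}$. Reference~\cite{KS} takes this correlation from an Ornstein--Uhlenbeck process and uses only its first two moments. A Gaussian process can become negative, so we allow instead any background of Sec.~\ref{sec:process} with these moments, such as a two-state Markov chain.

We take $\tau_e^*$ as the unit of time and set
\begin{equation}
\beta=\frac{\tau_e^*}{\tau_s},\qquad
\beta^*=\frac{\tau_e^*}{\tau_s^*},\qquad
b=(1-\alpha^*)\beta^*,\qquad
\eta=\frac1{(1-\alpha^*)^2}-1,\qquad
\kappa=(1-\alpha^*)\frac{{\sigma^*}^2\tau_e^*}{\mu^*}.
\end{equation}
For all values of the three timescales, the free energy is (Appendix~\ref{app:exp})
\begin{align}
2F(\alpha,g)&=g-J(g)+\alpha\beta-\alpha(2-\alpha)\,\beta^2\,\frac{J(\beta)-J(g)}{\beta^2-g^2},
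\label{eq:Fexp}\\
J(r)&=\frac r2+\frac{\kappa r}{r+1}+\frac{\eta br}{2(r+b)}\left[1+\frac{2\kappa(r+b+1)}{(b+1)(r+1)}\right],
\label{eq:J}
\end{align}
where the quotient is extended by continuity to $g=\beta$. This is the function whose minimizers are plotted in the phase diagrams of Ref.~\cite{KS}.

\subsubsection*{Decoding with the correct kernel}

Fix $\alpha^*$ and $\kappa$, and let $\beta=\beta^*\to\infty$, so that the background is slow compared with the self-excitation. Every global minimizer satisfies (Appendix~\ref{app:correct})
\begin{equation}
\hat\alpha=\alpha^*+O(1/\beta),\qquad
\hat g=\max\{0,\sqrt{2\kappa}-1\}+O(1/\beta).
\label{eq:correct}
\end{equation}
For all sufficiently large $\beta$, moreover, $\hat g$ is exactly zero if $\kappa<1/2$, that is, if
\begin{equation}
\frac{{\sigma^*}^2\tau_e^*}{\mu^*}<\frac1{2(1-\alpha^*)},
\label{eq:threshold}
\end{equation}
and $\hat g$ is positive if $\kappa>1/2$. For $\alpha^*>0$, this is the limiting boundary between the ``Endo'' and ``Exo+Endo'' regimes.

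\subsubsection*{Decoding without self-excitation}

The Bayesian rate estimator fixes $\alpha=0$ and minimizes over $g$ alone. At any ratio of the timescales, it selects $\hat g>0$ if and only if (Appendix~\ref{app:bayes})
\begin{equation}
P(0)=\frac{1+2\kappa}{(1-\alpha^*)^2}>2 .
\label{eq:bayes}
\end{equation}
Reference~\cite{KS} derives the two end points of this boundary. They are ${\sigma^*}^2\tau_e^*/\mu^*=1/2$ for $\alpha^*=0$, and $\alpha^*=1-1/\sqrt2$ for $\sigma^*=0$.

\subsubsection*{Decoding with an incorrect kernel}

Now fix the generating process and vary $\beta$. Let $\alpha_g$ minimize $F(\cdot,g)$, and let $\Gamma=\langle P-1\rangle$, which is finite and independent of $\beta$. For all $\beta>0$ and $g\ge0$ we have (Appendix~\ref{app:wrong})
\begin{equation}
\alpha_g\le\frac{2\Gamma}{\beta},\qquad
0\le F(0,g)-F(\alpha_g,g)\le\min\left\{\frac{\Gamma^2}{\beta},\ \frac{\beta P(0)}4\right\}.
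\label{eq:wrong}
\end{equation}
In particular, $\hat\alpha=O(\tau_s/\tau_e^*)$ as $\tau_s\to0$. Both as $\tau_s\to0$ and as $\tau_s\to\infty$, the free energy minimized over $\alpha$ converges to that of the Bayesian rate estimator, uniformly in $g$.

\section{Discussion}

The argument connects two lines of earlier work.

The first evaluates marginal likelihoods by field theory~\cite{BCS}. The transition for a Poisson process with a varying rate was obtained in this way in Ref.~\cite{KSS}. Onaga and Shinomoto~\cite{OS} obtained the critical ratio $1-1/\sqrt2$ from the criterion $P(0)>2$, which they used as a condition for the local instability of a constant estimate. The free energy with both factors, the boundary (\ref{eq:threshold}) and the short-kernel limit are due to Ref.~\cite{KS}.

The second is linear filtering, from which our tools are taken. Exponential smoothing is the steady-state filter for a random walk in noise~\cite{Muth,KB}, a fact recently applied to event rates in Ref.~\cite{Qin}. Expressing a likelihood through a causal estimate goes back to Schweppe and Kailath~\cite{Schweppe,Kailath}, and propagating an unnormalized density to Zakai~\cite{Zakai}. Equation~(\ref{eq:F}) is a contrast of Whittle's type~\cite{Whittle}, and $-2\ell$ is a centered form of the least-squares contrast for Hawkes processes~\cite{RS}. Cox~\cite{Cox} found a similar threshold for the best smoothing constant of an autoregressive series. Closest to our setting, Jung and Lee~\cite{JL} obtain a factorization like Eq.~(\ref{eq:K}) for the best linear predictor of a Hawkes process with a hidden input, at the true parameters.

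Our contribution is to apply these tools to the decoder's path integral, for arbitrary fitted parameters. The integration is finished before any average over the data is taken, so the generating process enters only through $P$. This removes the separate treatment of the exogenous and endogenous fluctuations that accounts for most of the original calculation. It also makes it easy to control the global minimizers, which the expansions at fixed $\gamma$ in Ref.~\cite{KS} do not by themselves do.

\appendix

\section{Derivation of the free energy}

\subsection{Integration over the background}
\label{app:integral}

Fix a record and let $g>0$. Almost surely, $h$ is locally square integrable and finite at the events, by the moments in Appendix~\ref{app:average}. By Eq.~(\ref{eq:predictor}),
\begin{equation}
\dot m=-g(\sqrt\Lambda+h+m)\ \text{ between events},\qquad
m\mapsto m+g/\sqrt\Lambda\ \text{ at an event}.
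\label{eq:m}
\end{equation}
Let $q_t(x)$ be the density of Brownian paths ending at $x$ at time $t$, weighted by the factor $e^{\ell}$ accumulated so far. At an event, $q$ is multiplied by $e^{(x+h)/\sqrt\Lambda}$. Between events it obeys the Feynman--Kac equation
\begin{equation}
\partial_tq=\tfrac12g^2\partial_x^2q-\big[\sqrt\Lambda\,(x+h)+\tfrac12(x+h)^2\big]q .
\label{eq:FK}
\end{equation}

A Gaussian of variance $g$ centered at $m$ keeps this form. To see this, put $u=x-m$, so that $x+h=u+p$, and substitute $q=(2\pi g)^{-1/2}\exp[w(t)-u^2/2g]$. The terms in $u^2$ cancel, and Eq.~(\ref{eq:FK}) becomes
\[
\dot w+u\dot m/g=-\tfrac12g-\sqrt\Lambda\,p-\tfrac12p^2-u(\sqrt\Lambda+p).
\]
The terms in $u$ agree by Eq.~(\ref{eq:m}), and the others determine $\dot w$. At an event,
\[
-\frac{u^2}{2g}+\frac{u+p}{\sqrt\Lambda}
=-\frac{(u-g/\sqrt\Lambda)^2}{2g}+\frac{p}{\sqrt\Lambda}+\frac{g}{2\Lambda},
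\]
so the center jumps as in Eq.~(\ref{eq:m}) and $w$ gains the last two terms. This solution is indeed the weighted density: the potential in Eq.~(\ref{eq:FK}) is at least $-\Lambda/2$, and $q$ and $\partial_xq$ are bounded on $[0,T]\times\mathbb R$, so the Feynman--Kac formula applies. Starting from $w(0)=0$, the total weight at time $T$ is $e^{w(T)}$, where
\[
w(T)=\ell[p]+\tfrac12g\,(N_T/\Lambda-T),\qquad N_T=N((0,T]).
\]

For any real $z$, the function $m+ze^{-gt}$ also satisfies Eq.~(\ref{eq:m}), so the same calculation applies to it. The initial Gaussians, centered at $m(0)+z$, integrate over $z$ to the flat density in Eq.~(\ref{eq:Z}). Hence
\begin{equation}
Z_T=e^{g(N_T/\Lambda-T)/2}\int_{-\infty}^{\infty}e^{\ell[p+ze^{-gt}]}\,dz .
\end{equation}
For $g=0$ we have $p=h$, and this identity is the definition of $Z_T$. The exponent is quadratic in $z$, so for all $g\ge0$,
\begin{equation}
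\log Z_T=\ell[p]+\frac g2\Big(\frac{N_T}{\Lambda}-T\Big)+\frac{A^2}{2V}+\frac12\log\frac{2\pi}{V},
\label{eq:exact}
\end{equation}
where $A=\int_0^Te^{-gt}(dy-p\,dt)$ and $V=\int_0^Te^{-2gt}dt$.

\subsection{Average over the events}
\label{app:average}

We first recall the martingale proof of Eq.~(\ref{eq:spectrum})~\cite{BDM}. Given the background, $dM=dN-\lambda^*dt$ is a martingale increment. It is therefore uncorrelated with $\nu^*$ and has covariance $\Lambda\delta$. Equation~(\ref{eq:true}) reads
\[
\sqrt\Lambda\,(\delta-\alpha^*\phi^*)\star dy=(\nu^*-\mu^*)\,dt+dM .
\]
The inverse of $\delta-\alpha^*\phi^*$ is $\delta+\Psi^*$, where $\Psi^*=\sum_{n\ge1}(\alpha^*\phi^*)^{\star n}\in L^1\cap L^2$. Thus $dy$ is a noise of covariance $\delta+v\rho$ passed through the filter $\delta+\Psi^*$. This proves Eq.~(\ref{eq:spectrum}). It also shows that $c$ is the sum of an $L^2$ function and a bounded function whose spectrum is a finite measure.

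The predictor $p$ is stationary with mean zero, and by the definition of $c$,
\[
\E\,p(t)^2=\int K^2\,dt+\iint K(t)K(s)\,c(t-s)\,dt\,ds,\qquad
\E\int_0^Tp\,dy=T\int Kc\,dt .
\]
The $\delta$ term is absent from the second expression because $p(t)$ involves only events strictly before $t$. All the integrals, including $\E\int_0^T|p|\,dN$, converge absolutely, since $K\in L^1\cap L^2$ and $c\in L^2+L^\infty$. By the ergodic theorem, $-\ell[p]/T$ converges in $L^1$ to the right-hand side of Eq.~(\ref{eq:Ftime}).

The other terms of Eq.~(\ref{eq:exact}) are $o(T)$ in $L^1$. Indeed, $N_T/T\to\Lambda$ in $L^1$. The measure $dy-p\,dt$ is stationary with mean zero, and its total variation on a unit interval has a finite second moment. For $g>0$, summing over unit intervals gives $\E A^2=O(1)$, while $V\to1/(2g)$. For $g=0$ we have $V=T$, and $\E A^2=o(T^2)$ by the mean ergodic theorem. This proves Eq.~(\ref{eq:Ftime}).

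Finally, Parseval's identity gives $2F=\langle|K_\omega|^2P-2(P-1)\re K_\omega\rangle$, which is Eq.~(\ref{eq:F}). \hfill$\square$

\subsection{Agreement with the original formula}
\label{app:compare}

This subsection only translates notation. Let $\Psi=\alpha\phi\star(\delta+\Psi^*)$, $D=\Psi^*-\Psi$, $k(t)=\frac12ge^{-g|t|}$ and $(f_1,f_2)=\int f_1f_2\,dt$. Equations~(\ref{eq:spectrum}) and (\ref{eq:K}) give
\[
\big(1-|1-K_\omega|^2\big)P=\Big\{k_\omega|1+D_\omega|^2+2\re\Psi_\omega+\re\big[(2\Psi^*_\omega-\Psi_\omega)\overline{\Psi_\omega}\big]\Big\}(1+v\rho_\omega).
\]
If $f_1,f_2\in L^2$ vanish for $t<0$, then
\begin{equation}
\langle (f_1)_\omega(f_2)_\omega\rangle=(f_1\star f_2)(0)=0 .
\label{eq:causal}
\end{equation}
Since $K-\Psi=\chi-\alpha\phi\star(\chi+\Psi^*)$, it follows that $\langle2\re(K_\omega-\Psi_\omega)\rangle=\langle2\re\chi_\omega\rangle=g$. Equation~(\ref{eq:F}) therefore reads
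\begin{align*}
F={}&\frac g4-(k,D)-\frac12\big[(2\Psi^*-\Psi,\Psi)+(D,k\star D)\big]-\frac v2\,\tilde\rho(0)\\
&-v\big[(\Psi,\rho)+(D,\tilde\rho)\big]-\frac v2\big[(2\Psi^*-\Psi,\rho\star\Psi)+(D,\tilde\rho\star D)\big],
\end{align*}
with $\tilde\rho=k\star\rho$. This is the general formula in Appendix~B\,4 of Ref.~\cite{KS}. There, $2(k,D)$ and $(D,k\star D)$ appear as $\tilde D(0)$ and $(D,\tilde D)$, with $\tilde D(t)=\int_0^\infty\chi(s)D(t+s)\,ds$.

\section{Analysis of the free energy}

\subsection{Exponential kernels and correlation}
\label{app:exp}

Let $L_r=r^2/(\omega^2+r^2)$, with $L_0=0$. Then
\begin{equation}
P=(1+\eta L_b)(1+2\kappa L_1),\qquad
|1-K_\omega|^2=(1-L_g)\,[1-\alpha(2-\alpha)L_\beta].
\end{equation}
Also $\langle2\re K_\omega\rangle=g+\alpha\beta$ by Eq.~(\ref{eq:causal}). With $J(r)=\langle L_rP\rangle$, Eq.~(\ref{eq:F}) becomes
\begin{equation}
2F=g-J(g)+\alpha\beta-\alpha(2-\alpha)Q,\qquad Q=\langle(1-L_g)L_\beta P\rangle .
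\label{eq:Q}
\end{equation}
The identity $(1-L_g)L_\beta=\beta^2(L_\beta-L_g)/(\beta^2-g^2)$ gives Eq.~(\ref{eq:Fexp}). Equation~(\ref{eq:J}) follows from the elementary integrals
\begin{equation}
\langle L_r\rangle=\frac r2,\qquad
\langle L_rL_s\rangle=\frac{rs}{2(r+s)},\qquad
\langle L_rL_sL_t\rangle=\frac{rst\,(r+s+t)}{2(r+s)(s+t)(t+r)} .
\label{eq:integrals}
\end{equation}

\subsection{Decoding with the correct kernel}
\label{app:correct}

Let $\beta=\beta^*$. We use the variable $a=(\alpha^*-\alpha)\beta$ and minimize $\Phi=2F+\Gamma-\alpha^*\beta$, which differs from $2F$ by a constant. The factor $\omega^2+\beta^2$ cancels in $|1-K_\omega|^2P$, so Eqs.~(\ref{eq:F}) and (\ref{eq:integrals}) give
\begin{align}
\Phi(a,g)&=g-a+\Big\langle(1-L_g)(1+2\kappa L_1)\,\frac{\omega^2+(b+a)^2}{\omega^2+b^2}-1\Big\rangle\nonumber\\
&=\frac g2+\frac{\kappa}{1+g}+\frac{(1+\theta)a^2-2(g-b\theta)a}{2(b+g)},\qquad
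\theta=\frac{2\kappa}{(1+b)(1+g)} .
\label{eq:Phi}
\end{align}
The first line increases with $\kappa$. Setting $\kappa=0$ and minimizing over all real $a$, we find $\Phi\ge gb/[2(b+g)]$. On the other hand, $\Phi(0,0)=\kappa$. For $b>4\kappa$, a global minimizer therefore exists, and every one has $\hat g\le4\kappa$.

As a function of $a$, $\Phi$ is a convex parabola with vertex $(g-b\theta)/(1+\theta)$. Since $a=0$ is admissible, $\hat a$ lies between $0$ and the vertex. As $0\le b\theta\le2\kappa$, we obtain $|\hat a|\le4\kappa$, that is, $|\hat\alpha-\alpha^*|\le4\kappa/\beta$.

On the bounded set $|a|\le4\kappa$, $0\le g\le4\kappa$, Eq.~(\ref{eq:Phi}) gives, uniformly,
\[
\partial_g\Phi=\frac12-\frac{\kappa}{(1+g)^2}+O(1/\beta).
\]
At a minimizer this derivative is zero if $\hat g>0$ and nonnegative if $\hat g=0$. In the first case $\hat g=\sqrt{2\kappa}-1+O(1/\beta)$, which is impossible for large $\beta$ if $\kappa<1/2$. The second case is impossible for large $\beta$ if $\kappa>1/2$. This proves Eq.~(\ref{eq:correct}) and the threshold (\ref{eq:threshold}).

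\subsection{Decoding without self-excitation}
\label{app:bayes}

For $g>0$, rescaling $\omega$ in $J(g)$ gives
\[
2F(0,g)=g\,\big[1-\langle L_1(\omega)P(g\omega)\rangle\big],
\]
while $F(0,0)=0$. If $P\equiv1$, the bracket equals $1/2$. Otherwise $P$ decreases strictly to $1$ as $|\omega|$ grows, so the bracket increases strictly from $1-P(0)/2$ to $1/2$. In both cases a minimum exists. If $P(0)>2$, it is negative and so is attained only at $g>0$. If $P(0)\le2$, then $F(0,g)>0$ for every $g>0$. This proves the criterion (\ref{eq:bayes}).

\subsection{Decoding with an incorrect kernel}
\label{app:wrong}

By Eq.~(\ref{eq:Q}), $2F(\alpha,g)=2F(0,g)+Q\alpha^2-(2Q-\beta)\alpha$, with $Q>0$. Hence
\[
\alpha_g=\max\Big\{0,\,1-\frac{\beta}{2Q}\Big\},\qquad F(0,g)-F(\alpha_g,g)=\frac12Q\alpha_g^2 .
\]
Since $1\le P\le P(0)$ and $0\le L_r\le1$, we have both $Q\le\beta/2+\Gamma$ and $Q\le\beta P(0)/2$. If $\alpha_g=0$, there is nothing to prove. Otherwise $Q>\beta/2$ and $Q\alpha_g=Q-\beta/2\le\Gamma$, so $\alpha_g\le2\Gamma/\beta$ and $\frac12Q\alpha_g^2\le\Gamma^2/\beta$. Also $\frac12Q\alpha_g^2\le\frac12Q\le\beta P(0)/4$. This proves Eq.~(\ref{eq:wrong}).

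\end{document}
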